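# On the finite sample dominance of Mallows model averaging over least squares under non-normal, heteroscedastic and correlated errors

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C21

**Keywords:** Finite sample size; Kurtosis; Mean squared error; Model averaging; Skewness

## Abstract

We compare the exact mean squared errors of Mallows model averaging over nested models and of ordinary least squares. The design is fixed, and the errors are a linear transform of independent variables with four moments. We give a sufficient condition for dominance and a necessary condition that matches it up to a remainder, which vanishes in the classical normal model. For i.i.d. errors, groups of at least five regressors, and kurtosis times a leverage index below an absolute constant, averaging dominates if and only if the variance estimator is uncorrelated with the part of the fit being shrunk. Skewness can violate this condition. A reweighted variance estimator restores it when the smallest model has an intercept and all leverages are below one half.

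## 1. Introduction

The Mallows model averaging (MMA) estimator of Hansen (2007) is a standard way of combining least squares fits. Much of its theory concerns asymptotic optimality; see Peng et al. (2025), and Hansen and Racine (2012) and Liu and Okui (2013) for heteroscedastic variants. A separate question is whether MMA has smaller mean squared error (MSE) than ordinary least squares (OLS) at every parameter value. Hansen (2014) answered it asymptotically: under homoscedasticity, it suffices to add regressors in groups of four or more. Zhang, Ullah and Zhao (2016) proved an exact version for i.i.d. normal errors. With $n$ observations, $p$ regressors and group sizes $k_m$, their condition is
$$
\frac{n-p-2}{n-p}\,k_m\ge4\qquad(m\ge2).\tag{1.1}
$$
They left other error distributions as an open problem.

To our knowledge, the literature does not settle this problem. The exact risk comparisons of Chen et al. (2023) for stacked regressions assume normal errors with known variance. The oracle inequalities of Peng (2025) need only four moments. However, they have additive remainders, while the gain over OLS tends to zero for large coefficients, so they do not give dominance. For a single shrinkage target, dominance results exist under elliptical symmetry (Cellier et al., 1989), independence (Shinozaki, 1984) and sign invariance (Xu, 1997). Ullah et al. (1983) showed how skewness and kurtosis enter approximations to the risk of Stein rules. Closest in method is Fathi et al. (2022), who apply Stein kernels and zero biasing to the James–Stein estimator with a nonrandom shrinkage constant.

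This note extends (1.1) to errors that are linear transforms of independent variables with four moments. Such errors may be discrete, skewed, heteroscedastic or correlated. The variance is estimated, and our constants depend only on a bound for the normalized error covariance. In particular, they do not depend on the sample size, the design or the number of models. We also prove converse results, and show that the kurtosis condition has the right order.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Estimation

Consider the model
$$
y=X\beta+e,\qquad e=\sigma\Gamma\xi,\tag{2.1}
$$
where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$, and $\Gamma$ is a nonrandom $n\times N$ matrix with columns $\Gamma_i$. The innovations $\xi_1,\dots,\xi_N$ are independent, with
$$
E\xi_i=0,\qquad E\xi_i^2=1,\qquad \kappa=\max_iE\xi_i^4<\infty .
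$$
Put $\Omega=\Gamma\Gamma^\top$. The estimators use no knowledge of $\sigma$, $\Gamma$ or the laws of the $\xi_i$. For i.i.d. errors we take $\Gamma=I$.

The regressors form $M\ge2$ groups of sizes $k_1,\dots,k_M$. Model $m$ contains the first $m$ groups, and has restricted least squares estimator $\hat\beta_m$ and projection matrix $P_m$. Thus $\hat\beta_M=\hat\beta_{OLS}$. Write
$$
H=P_M,\qquad h_i=H_{ii},\qquad D_m=P_m-P_{m-1},\qquad D=H-P_1,\qquad k=\min_{m\ge2}k_m .
$$
Sums and maxima over $m$ run from $2$ to $M$ unless stated otherwise. For matrices, $\|\cdot\|$ is the operator norm.

We allow any variance estimator $\hat\sigma^2=y^\top Ay$ in which $A$ is nonrandom, symmetric and positive semidefinite, with $AX=0$ and $\operatorname{tr}A=1$. Let $a=\|A\|$. The *usual* estimator has $A=(I-H)/(n-p)$, so that $a=\operatorname{tr}A^2=1/(n-p)$. We assume $E\hat\sigma^2>0$ and fix the scale in (2.1) by $\sigma^2=E\hat\sigma^2$. Then $\operatorname{tr}(A\Omega)=1$ and $\|\Omega\|\ge1$.

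For $w$ in the unit simplex, let $\hat\beta(w)=\sum_{m=1}^Mw_m\hat\beta_m$. The MMA estimator is $\hat\beta(\hat w)$, where $\hat w$ minimizes
$$
\|y-X\hat\beta(w)\|^2+2\hat\sigma^2\sum_{m=1}^Mw_m\operatorname{tr}P_m .\tag{2.2}
$$

## 3. MSE comparison

Define the standardized gain
$$
\Delta(\beta)=\sigma^{-2}\big\{E\|X\hat\beta_{OLS}-X\beta\|^2-E\|X\hat\beta(\hat w)-X\beta\|^2\big\}.
$$
We say that MMA *dominates* OLS if $\Delta(\beta)>0$ for every $\beta$. Three quantities govern the comparison.

The first is a margin. With $\tau_m=\operatorname{tr}(D_m\Omega)$ and $\lambda_m=\|D_m\Omega D_m\|$, let
$$
\rho=\min_{2\le l\le M}\frac{\sum_{m\ge l}(2\tau_m-4\lambda_m)}{\sum_{m\ge l}k_m}-1-2a .
$$
Comparisons of a trace with a largest eigenvalue go back to Bock (1975), and also appear in Hansen (2014).

The second is the standardized covariance between $\hat\sigma^2$ and $X(\hat\beta_{OLS}-\hat\beta_1)$:
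$$
\gamma=\sigma^{-3}E(\hat\sigma^2De)=\sum_i(E\xi_i^3)(\Gamma_i^\top A\Gamma_i)D\Gamma_i .
$$

The third is the remainder $\varepsilon=\min\{\sqrt{\kappa\eta},\,d\}$, where
$$
\eta=\max\Big\{a\|\Omega\|,\ \max_{i,m}\frac{\|D_m\Gamma_i\|^2}{k_m}\Big\},\qquad
d=\sqrt a\,\|\Omega-I\|+\max_i\int(1+x^4)\,|Q_i-\Phi|(\mathrm dx).
$$
Here $Q_i$ is the law of $\xi_i$, $\Phi$ is the standard normal law, and $|Q_i-\Phi|$ is the total variation measure. The leverage index $\eta$ is at most $\|\Omega\|\max(a,1/k)$ for every design. The distance $d$ is zero for i.i.d. normal errors.

We measure the gain against
$$
\Lambda(\beta)=\max_{0\le x_2\le\dots\le x_M\le1}\sum_m\big\{2k_mx_m-x_m^2(k_m+\|D_mX\beta\|^2/\sigma^2)\big\}>0 .
$$
When $\Omega=I$, this is the gain of the best nonrandom weights, chosen with knowledge of $\beta$ and $\sigma$.

**Theorem 1.** *Assume (2.1) and $\|\Omega\|\le\omega$. There are constants $c,C>0$, depending only on $\omega$, with the following properties.*

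*(i) If $\rho\ge C\varepsilon$, then for every $\beta$,*
$$
\Delta(\beta)\ge c\rho\,\Lambda(\beta)-C\|\gamma\|\sqrt{\Lambda(\beta)} .\tag{3.1}
$$
*If in addition $\gamma=0$, then MMA dominates OLS.*

*(ii) If $\gamma\ne0$, then $\Delta(\beta)<0$ for some $\beta$.*

*(iii) If $\rho<-C\varepsilon-2(a-\operatorname{tr}A^2)$, then $\Delta(\beta)<0$ for some $\beta$.*

The proof is in Appendix A.1 and A.2. For the usual variance estimator, the theorem decides whether MMA dominates OLS whenever $|\rho|>C\varepsilon$. For i.i.d. errors we may take $\omega=1$, so the constants in the next two corollaries are absolute.

**Corollary 1.** *Let the errors be i.i.d. with kurtosis $\kappa$, and use the usual variance estimator.*

*(a) Suppose that*
$$
\Big(\frac{n-p-2}{n-p}-C\varepsilon\Big)k\ge4 .\tag{3.2}
$$
*Then MMA dominates OLS if and only if $Ee_1^3=0$ or $D(1-h_1,\dots,1-h_n)^\top=0$.*

*(b) There are absolute constants $c_0,c',C'>0$ such that, if $k\ge5$ and $\kappa\eta\le c_0$, then (3.2) holds and*
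$$
\Delta(\beta)\ge c'\Lambda(\beta)-C'\frac{(E\xi_1^3)^2}{n-p}\qquad\text{for every }\beta .
$$
*These hypotheses hold for every design with $\min(k,n-p)\ge\kappa/c_0$.*

Under normality $\varepsilon=0$, so part (a) contains the result of Zhang, Ullah and Zhao (2016). Part (b) needs no closeness to normality. For example, suppose that $p\le n/2$ and $(D_m)_{ii}\le Kk_m/n$ for some $K\ge2$. Then groups of five give dominance for every error law with zero skewness and kurtosis at most $c_0n/K$, even if the number of models is proportional to $n$. Moreover, MMA then obtains a fixed fraction of the gain of the best nonrandom weights at every $\beta$.

If model 1 has an intercept and $D(h_1,\dots,h_n)^\top\neq0$, Theorem 1(ii) shows that any nonzero skewness destroys dominance for the usual variance estimator. This can be repaired without estimating the skewness. Let $\hat e=(I-H)y$, and set
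$$
\hat\sigma^2=\sum_j\zeta_j\hat e_j^2,\qquad\text{where}\quad\sum_j\{(I-H)_{ij}\}^2\zeta_j=\frac1n\quad(i=1,\dots,n).\tag{3.3}
$$
This is the average of the individual variance estimators of Hartley et al. (1969).

**Corollary 2.** *Suppose that model 1 has an intercept and $\max_ih_i<1/2$. Then (3.3) has a unique solution $\zeta$, which is nonnegative. If $k\ge5$, MMA with this variance estimator dominates OLS for all i.i.d. errors, skewed or not, with*
$$
\kappa\max_{i,m}\frac{(D_m)_{ii}}{k_m}\le\frac{c_0}4 .
$$

For an unknown covariance matrix, the critical condition number is two.

**Corollary 3.** *Use the usual variance estimator.*

*(a) Let $E\xi_i^3=0$ for all $i$, and let $\Omega$ have condition number at most $\omega<2$. Then MMA dominates OLS whenever $\min(k,n-p)\ge C_\omega\kappa$, where $C_\omega$ depends only on $\omega$.*

*(b) Let $\omega>2$, and let $n-p$ be sufficiently large in terms of $\omega$. For every design and grouping, there are normal errors with condition number $\omega$ such that $\Delta(\beta)<0$ for some $\beta$.*

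Appendix A.3 proves the corollaries. In Corollary 1(b), five cannot be replaced by four: for normal errors and $k_M=4$, we have $\rho<0=\varepsilon$, and Theorem 1(iii) applies. The next result, proved in Appendix A.4, shows that the kurtosis conditions are sharp up to the value of $c_0$.

**Proposition 1.** *Let $M=2$ and use the usual variance estimator. In each of the following cases there are a design, symmetric i.i.d. errors and a $\beta$ with $\Delta(\beta)<0$:*

*(a) $k$ and $j$ are any positive integers, $\eta=1/(kj)$, $\kappa\eta=5$, and $n$ is sufficiently large;*

*(b) $k$ and $n-p$ are any positive integers, and $\kappa=n-p+1$.*

## 4. Concluding remarks

For i.i.d. errors with $\kappa\eta$ small and groups of at least five, exact dominance depends on a single orthogonality condition. Under the design assumptions of Corollary 2, that condition can be enforced by the choice of variance estimator.

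The results have three limits. We have not computed the constants, so away from normality they give the order of the required sample or group size and no numerical threshold. Theorem 1 leaves a window of values of $\rho$ around zero undecided. Finally, we have treated only nested models and the criterion (2.2). Exact results for jackknife and heteroscedasticity-robust criteria would be of interest, particularly in the setting of Corollary 3(b).

## Appendix

By scaling, take $\sigma=1$, and put $\mu=X\beta$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $\omega$.

Since $|\rho|\le4\omega+3$, the hypotheses of Theorem 1(i) and (iii) force $\varepsilon\le1$ once $C\ge4\omega+3$. We assume $\varepsilon\le1$ when proving those parts. From $\eta\le\omega$, $\kappa\le3+d$ and $\|\Omega-I\|\le\|\Omega\|$ we then get
$$
\kappa\eta\le4\omega,\qquad \alpha:=a\|\Omega-I\|\le\min(\eta,d)\lesssim\varepsilon .
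$$

For a vector $x$ and a matrix $G$, write $x_{[i]}=\Gamma_i^\top x$ and $G_{[i]}=\Gamma_i^\top G\Gamma_i$. Thus $\sum_ix_{[i]}x'_{[i]}=x^\top\Omega x'$. Let $\partial_i$ denote the derivative with respect to $y$ in the direction $\Gamma_i$. Define
$$
s=y^\top Ay,\qquad b=Ay,\qquad z_m=D_my,\qquad S_m=\|z_m\|^2,\qquad \pi_{mi}=D_{m[i]}+k_mA_{[i]} .
$$
For a set $B$ of groups, $D_B,k_B,z_B,S_B,\pi_{Bi}$ denote the sums over $m\in B$. We repeatedly use
$$
\begin{gathered}
A_{[i]}\le\eta,\qquad D_{B[i]}\le\eta k_B,\qquad \sum_iA_{[i]}=1,\qquad\sum_iD_{m[i]}=\tau_m\le\omega k_m,\\
b_{[i]}^2\le sA_{[i]},\qquad z_{B[i]}^2\le S_BD_{B[i]},\qquad\|b\|^2\le as,\qquad b^\top z_m=0 .
\end{gathered}
$$
For symmetric $G,G'$, and with $\chi_i=E\xi_i^4-3$, independence gives
$$
\operatorname{Cov}(e^\top Ge,e^\top G'e)=2\operatorname{tr}(G\Omega G'\Omega)+\sum_i\chi_iG_{[i]}G'_{[i]} .\tag{A.1}
$$
Hence $\operatorname{Var}(s)\le3\kappa\eta$ and $E\|D_me\|^4\lesssim k_m^2$.

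### A.1. Proof of Theorem 1(i)

The gain can be arbitrarily small, so every remainder must be bounded relative to $\Lambda=\Lambda(\beta)$. Steps 1–3 construct a random envelope whose mean is of order $\Lambda$. Steps 4–6 integrate by parts and bound the remainders by that envelope.

**Step 1: the weights.** We use the cumulative weights of Hansen (2014) and their isotonic form, as in Chen et al. (2023).

Let $T_2\ge\dots\ge T_M$ be the slopes of the least concave majorant of the origin and the points $(\sum_{j=2}^mk_j,\sum_{j=2}^mS_j)$. The min–max formula (Robertson et al., 1988, Chapter 1) states that
$$
T_m=\min_{2\le l\le m}\ \max_{m\le l'\le M}\frac{S_l+\dots+S_{l'}}{k_l+\dots+k_{l'}} .
$$
A *block* is a maximal set $B$ on which $T_m$ is constant, with value $T_B$. Then $S_B=k_BT_B$. Other functions of $T_m$ are indexed by blocks in the same way. Summation by parts gives, for every nondecreasing sequence $(x_m)$,
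$$
\sum_mx_mk_mT_m\le\sum_mx_mS_m,\tag{A.2}
$$
with equality if $x_m$ is constant on blocks.

In terms of $x_m=w_1+\dots+w_{m-1}$, criterion (2.2) is $\sum_m(x_m^2S_m-2sk_mx_m)$ plus a constant. Applying (A.2) to $(x_m^2)$ and minimizing term by term gives the minimizer
$$
W_m=\min(1,s/T_m),\qquad\text{with }W_m=1\text{ if }T_m=0 .
$$
The minimizing fit is unique by strict convexity, and it equals $Hy-g$, where $g=\sum_mW_mz_m$. Moreover,
$$
\|g\|^2=\sum_mk_mT_mW_m^2\le s\sum_mk_mW_m,
$$
with strict inequality if $T_M<s$. Since $e^\top b=s$,
$$
\Delta=E(2e^\top g-\|g\|^2)\ge E(e^\top F),\qquad F=\sum_mW_m(2z_m-k_mb).\tag{A.3}
$$

**Step 2: the envelope.** Put
$$
v_m=\frac1{1+s+T_m},\qquad U_m=(1+s)v_m,\qquad Z=\sum_mk_mU_m,\qquad\mathcal E_i=\sum_m\pi_{mi}U_m .
$$
Then $W_m\le2U_m$ and $\sum_i\mathcal E_i\le(1+\omega)Z$. We claim that
$$
(EZ^2)^{1/2}\lesssim\Lambda\lesssim E\sum_mk_mW_m .\tag{A.4}
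$$
Let $\bar T_m$ be $T_m$ evaluated at $y=\mu$, and let $\bar v_m=1/(1+\bar T_m)$. The argument of Step 1 gives $\Lambda=\sum_mk_m\bar v_m$.

For the first inequality, set
$$
x_m=\frac1{1+s+\bar T_m},\qquad \bar S_m^+=(1+s)k_m+\|D_m\mu\|^2,\qquad S_m^+=(1+s)k_m+S_m .
$$
The square roots of $\bar S_m^+$ and $S_m^+$ differ by at most $\|D_me\|$, so $\bar S_m^+\le\|D_me\|^2+2(\bar S_m^+S_m^+)^{1/2}$. The equality case of (A.2) gives $\sum x_m^2\bar S_m^+=\sum k_mx_m$ and $\sum v_m^2S_m^+=\sum k_mv_m$. Apply (A.2) at $\mu$ to the nondecreasing sequence $(v_mx_m)$, and then use Cauchy–Schwarz:
$$
\sum k_mv_m\le\sum v_mx_m\bar S_m^+\le\sum v_mx_m\|D_me\|^2+2\Big(\sum k_mx_m\Big)^{1/2}\Big(\sum k_mv_m\Big)^{1/2}.
$$
Hence $\sum k_mv_m\le4\sum k_mx_m+2\sum v_mx_m\|D_me\|^2$. Multiplying by $1+s$ and using $x_m\le\bar v_m$ yields
$$
Z\le\sum_m\bar v_m\{4(1+s)k_m+2\|D_me\|^2\}.
$$
Minkowski's inequality now gives the first half of (A.4).

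For the second half, let $Y=\sum_m\bar v_m^2(k_m+S_m)$. Then $EY=\Lambda+\sum_m\bar v_m^2\tau_m\le(1+\omega)\Lambda$. By Cauchy–Schwarz and (A.2), $\Lambda^2\le Y\sum_mk_m/(1+T_m)$. Since $W_m\ge\min(s,1)/(1+T_m)$,
$$
E\sum_mk_mW_m\ge\Lambda^2E\frac{\min(s,1)}Y\ge\Lambda^2\frac{\{E\sqrt{\min(s,1)}\}^2}{EY}.
$$
The Paley–Zygmund inequality gives $P(s\ge1/2)\ge1/(4Es^2)$, and $Es^2\le1+12\omega$. This proves (A.4).

**Step 3: changing one innovation.** Let $y'=y+\delta\Gamma_i$ and $\ell=\sqrt\eta\,|\delta|$. Primes on functions of $y$ denote values at $y'$. The triangle inequality and the min–max formula give
$$
|\sqrt{s'}-\sqrt s|\le\ell,\qquad|\sqrt{T_m'}-\sqrt{T_m}|\le\ell .\tag{A.5}
$$
Put $r=\sqrt{1+s}$ and $t=\sqrt{T_m}$. Then $\sqrt{U_m}$ lies between $r/(r+t)$ and $\sqrt2\,r/(r+t)$. Also $r'/(r'+t')\le(r+\ell)/(r+t)$. Therefore
$$
U_m'\le2(1+\ell)^2U_m .\tag{A.6}
$$

Let $y^{i,x}$ be $y$ with $\xi_i$ replaced by $x$. By (A.6), $U_m(y^{i,0})(1+\sqrt\eta|\xi_i|)^{-2}\le2U_m(y)$. The two factors on the left are independent, and by Jensen's inequality the second has mean at least $(1+\sqrt\omega)^{-2}$. Thus $EU_m(y^{i,0})\lesssim EU_m$. A second use of (A.6), together with $\kappa\eta\le4\omega$, gives
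$$
EU_m(y^{i,x})\lesssim(1+\eta x^2)EU_m,\qquad E(\xi_i^2U_m)\lesssim EU_m .\tag{A.7}
$$

**Step 4: integration by parts.** In place of Stein's (1981) lemma we use the zero bias identity of Goldstein and Reinert (1997), which Fathi et al. (2022) applied to shrinkage. The probability law $Q_i^*$ with density $x\mapsto E(\xi_i1\{\xi_i>x\})$ satisfies
$$
E\{\xi_if(\xi_i)\}=\int f'\,\mathrm dQ_i^*
$$
for Lipschitz $f$. Its first two moments are $E\xi_i^3/2$ and $E\xi_i^4/3$.

The density equals $\int_{t>x}t\,Q_i(\mathrm dt)$ for $x>0$ and $\int_{t\le x}|t|\,Q_i(\mathrm dt)$ for $x<0$. The same formulas applied to $\Phi$ give the normal density. By Fubini's theorem,
$$
\int(1+x^2)|Q_i^*-\Phi|(\mathrm dx)\le\int(t^2+t^4/3)|Q_i-\Phi|(\mathrm dt),
$$
and so
$$
\int(1+x^2)\,|Q_i^*-Q_i|(\mathrm dx)\lesssim d .\tag{A.8}
$$

The innovations may be discrete, so we need regularity of $F$ on every line. The function $F$ is continuous: $W_m$ is bounded, and it can be discontinuous only where $s=T_m=0$, in which case $z_m=b=0$. On any line, $s$ and the ratios in the min–max formula are polynomials. Outside finitely many points, the blocks and the indicators $I_B=1\{T_B>s\}$ are therefore locally constant on that line. At such points,
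$$
\partial_iW_B=\frac{2I_B}{T_B}\Big(b_{[i]}-\frac{W_Bz_{B[i]}}{k_B}\Big).
$$
Terms containing $I_B$ are read as zero when $I_B=0$.

Let $q=b/\sqrt s$, $u_B=z_B/\|z_B\|$ and $u_m=z_m/\|z_m\|$, with $0/0=0$. Let $V=\sum_mv_mz_m$. The product rule gives
$$
\partial_iF_{[i]}=L_i+4b_{[i]}V_{[i]},
$$
where, with sums over blocks,
$$
\begin{aligned}
L_i&=\sum_mW_m(2D_{m[i]}-k_mA_{[i]})-4\sum_BI_BW_Bu_{B[i]}^2+R_i,\\
R_i&=\sum_B\big\{-2k_BI_BW_Bq_{[i]}^2+\sqrt{k_B}\,\phi_B\,q_{[i]}u_{B[i]}\big\},\\
\phi_B&=\sqrt{sT_B}\,\{I_B(4+2W_B)/T_B-4v_B\}.
\end{aligned}
$$
We use these formulas to define $L_i$ and $R_i$ at every $y$.

If $T_B\ge1+s$, then $\phi_B=\sqrt{s/T_B}\,(4U_B+2W_B)\le8U_B$. Otherwise $|\phi_B|\le6\le12U_B$. Consequently
$$
|\phi_B|\le12U_B,\qquad|L_i|\lesssim\mathcal E_i .\tag{A.9}
$$
Also $|b_{[i]}V_{[i]}|\le\sum_m\pi_{mi}$. Hence $F_{[i]}$ is Lipschitz along every line in the direction $\Gamma_i$, with a nonrandom constant. Apply the zero bias identity conditionally to each term of $e^\top F=\sum_i\xi_iF_{[i]}$. This gives $E(e^\top F)=J_1+4J_2$, where
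$$
J_1=\sum_i\int EL_i(y^{i,x})\,Q_i^*(\mathrm dx),\qquad J_2=\sum_i\int E\{(b_{[i]}V_{[i]})(y^{i,x})\}\,Q_i^*(\mathrm dx).
$$

**Step 5: the main term.** We show that
$$
J_1\ge\sum_m\{2\tau_m-4\lambda_m-(1+2a)k_m\}EW_m-O(\varepsilon\Lambda).\tag{A.10}
$$
Define
$$
\underline L_i=\sum_mW_m(2D_{m[i]}-k_mA_{[i]}-4u_{m[i]}^2).
$$
Then $|\underline L_i|\lesssim\mathcal E_i$ and $\sum_i\underline L_i\ge\sum_mW_m(2\tau_m-4\lambda_m-k_m)$. For any set $B$, whether or not it is a block, Cauchy–Schwarz gives
$$
u_{B[i]}^2\le\sum_{m\in B}u_{m[i]}^2 .\tag{A.11}
$$

*Case $\varepsilon=d$.* By (A.4) and (A.7)–(A.9), replacing $Q_i^*$ by $Q_i$ changes $J_1$ by $O(d\Lambda)$. The result is $E\sum_iL_i$, and $L_i\ge\underline L_i+R_i$ by (A.11). Since $\|q\|^2\le a$ and $q^\top u_B=0$, we have $q^\top\Omega q\le a+d$ and $|q^\top\Omega u_B|\le d$. Hence
$$
\sum_iR_i\ge-2a\sum_mk_mW_m-O(dZ),
$$
which proves (A.10).

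*Case $\varepsilon=\sqrt{\kappa\eta}$.* In the notation of Step 3, we claim the pointwise bound
$$
\underline L_i-L_i'\lesssim\big(\varepsilon+\ell^2/\varepsilon+1\{s<1/2\}\big)\mathcal E_i+q_{[i]}^2Z/\varepsilon .\tag{A.12}
$$
If $\ell>1/4$ or $s<1/2$, this follows from (A.6) and (A.9). Suppose instead that $\ell\le1/4$ and $s\ge1/2$, so that $\sqrt{s'}\ge0.45$. We treat the three parts of $L_i'$ in turn.

First, $\sqrt{W_m}=\sqrt s/\max(\sqrt s,\sqrt{T_m})$. Thus (A.5) gives $|W_m'-W_m|\lesssim\ell W_m$.

Second, let $B$ be a block at $y'$ with $I_B'=1$. Then $\|z_B'\|\ge0.45\sqrt{k_B}$ and $\|z_B'-z_B\|\le\ell\sqrt{k_B}$, so $\|u_B'-u_B\|\lesssim\ell$. Both vectors lie in the range of $D_B$. By (A.11),
$$
(u'_{B[i]})^2\le\sum_{m\in B}\{u_{m[i]}^2+O(\ell)D_{m[i]}\}.
$$
This does not require $B$ to be a block at $y$. The first two estimates give $L_i'\ge\underline L_i-O(\ell)\mathcal E_i-|R_i'|$.

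Third, $b'_{[i]}=b_{[i]}+\delta A_{[i]}$, so $(q'_{[i]})^2\lesssim q_{[i]}^2+\ell^2A_{[i]}$. By (A.6), (A.9) and the arithmetic–geometric mean inequality,
$$
|R_i'|\lesssim\sum_mU_m\{\varepsilon D_{m[i]}+k_m(q'_{[i]})^2/\varepsilon\}\lesssim(\varepsilon+\ell^2/\varepsilon)\mathcal E_i+q_{[i]}^2Z/\varepsilon .
$$
Since $\ell\le\varepsilon+\ell^2/\varepsilon$, this proves (A.12).

Now take $\delta=x-\xi_i$, integrate against $Q_i^*$, take expectations and sum over $i$. By (A.7),
$$
\int E(\ell^2\mathcal E_i)\,Q_i^*(\mathrm dx)\lesssim\kappa\eta\,E\mathcal E_i=\varepsilon^2E\mathcal E_i .
$$
Also $\sum_iq_{[i]}^2\le a\|\Omega\|\le\varepsilon^2$. Finally, the Cauchy–Schwarz and Chebyshev inequalities give
$$
E(Z1\{s<1/2\})\le(EZ^2)^{1/2}\{4\operatorname{Var}(s)\}^{1/2}\lesssim\varepsilon\Lambda .
$$
With (A.4), these bounds prove (A.10) in this case too.

**Step 6: the skewness term.** We show that
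$$
J_2=\tfrac12\gamma^\top EV+O(\varepsilon\Lambda).\tag{A.13}
$$
Outside finitely many points on each line, $\partial_iv_B=-2v_B^2(b_{[i]}+z_{B[i]}/k_B)$. For any fixed vector $\psi$, it follows that
$$
|\psi^\top\partial_iV|\le\sum_Bv_B\|D_B\psi\|\Big(3\sqrt{D_{B[i]}}+\sqrt{k_BA_{[i]}}\Big)\le4\sum_Bv_B\|D_B\psi\|\sqrt{\pi_{Bi}} .\tag{A.14}
$$
In particular, $|\partial_iV_{[i]}|\le4\sum_m\pi_{mi}v_m$.

Since $Q_i^*$ may have only two moments, we need an expansion whose remainder is at most quadratic in $\delta$. It is
$$
|b'_{[i]}V'_{[i]}-b_{[i]}V_{[i]}-\delta A_{[i]}V_{[i]}|=|b'_{[i]}(V'_{[i]}-V_{[i]})|\lesssim(\ell+\ell^2)\mathcal E_i .\tag{A.15}
$$
To prove it, fix $\ell$ and define $\tilde v_m=(1+\ell^2+s+T_m)^{-1}$ and $\tilde V=\sum_m\tilde v_mz_m$. Bound (A.14) also holds with tildes. By (A.5), $\tilde v_m\le4v_m(y)$ on the whole segment from $y$ to $y'$. At every point,
$$
\sqrt{A_{[i]}}\,|V_{[i]}-\tilde V_{[i]}|\le\ell^2\sum_m\pi_{mi}\sqrt{T_m}\,v_m\tilde v_m .
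$$
We also have
$$
|b'_{[i]}|\le\sqrt{s'A_{[i]}}\le(\sqrt s+\ell)\sqrt{A_{[i]}},\qquad\sqrt{s'T'_m}\,v'_m\le1,\qquad(\sqrt s+\ell)\sqrt{T_m}\,\tilde v_m\le1 .
$$
Combining these facts gives
$$
\begin{aligned}
|b'_{[i]}(V'_{[i]}-\tilde V'_{[i]})|&\le4\ell^2\textstyle\sum_m\pi_{mi}v_m,\\
|b'_{[i]}(\tilde V'_{[i]}-\tilde V_{[i]})|&\le16\ell(\sqrt s+\ell)\textstyle\sum_m\pi_{mi}v_m,\\
|b'_{[i]}(\tilde V_{[i]}-V_{[i]})|&\le\ell^2\textstyle\sum_m\pi_{mi}v_m .
\end{aligned}
$$
Adding the three lines proves (A.15).

Write $Q_i^*=Q_i+(Q_i^*-Q_i)$ in $J_2$, and apply (A.15) at the base point $y^{i,0}$ to the second part. The signed measure $Q_i^*-Q_i$ has mass zero and first moment $E\xi_i^3/2$. By its moments when $\varepsilon=\sqrt{\kappa\eta}$, and by (A.8) when $\varepsilon=d$,
$$
\int(\sqrt\eta|x|+\eta x^2)\,|Q_i^*-Q_i|(\mathrm dx)\lesssim\varepsilon .
$$
Using (A.4) and (A.7), we obtain
$$
J_2=E(b^\top\Omega V)+\tfrac12\sum_iA_{[i]}(E\xi_i^3)\,EV_{[i]}(y^{i,0})+O(\varepsilon\Lambda).\tag{A.16}
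$$

Note that $E|\xi_i|^3\le\sqrt\kappa$ and $|E\xi_i^3|\le d$, so $A_{[i]}|E\xi_i^3|\lesssim\varepsilon$. By (A.7) and (A.14),
$$
|EV_{[i]}(y)-EV_{[i]}(y^{i,0})|\lesssim E(|\xi_i|+\eta|\xi_i|^3)\,E\mathcal E_i\lesssim E\mathcal E_i .
$$
Since $V=DV$, the middle term of (A.16) is therefore $\tfrac12\gamma^\top EV+O(\varepsilon\Lambda)$.

For the first term, $b^\top V=0$ gives $b^\top\Omega V=\sum_i\xi_i\psi_i^\top V$, where $\psi_i=(\Omega-I)A\Gamma_i$. These vectors satisfy $\sum_i\|D_m\psi_i\|^2\le\omega\alpha^2k_m$. If $\alpha=0$, the term vanishes. Otherwise (A.14) gives
$$
|\psi_i^\top\partial_iV|\le2\sum_mU_m\big(\|D_m\psi_i\|^2/\alpha+\alpha\pi_{mi}\big).
$$
The zero bias identity and (A.7) then yield $|E(b^\top\Omega V)|\lesssim\alpha EZ\lesssim\varepsilon\Lambda$. This proves (A.13).

**Step 7: conclusion.** The sequence $EW_m$ is nonnegative and nondecreasing. By summation by parts, the sum in (A.10) is at least $\rho\,E\sum_mk_mW_m$. Also $\|V\|^2=\sum_mk_mT_mv_m^2\le Z$. For $\rho\ge0$, relations (A.3), (A.4), (A.10) and (A.13) therefore give
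$$
\Delta\ge E(e^\top F)\ge(c_1\rho-C_1\varepsilon)\Lambda-C_1\|\gamma\|\sqrt\Lambda,
$$
where $c_1,C_1>0$ depend only on $\omega$. Taking $c=c_1/2$ and $C\ge\max(C_1,2C_1/c_1)$ proves (3.1).

If $\gamma=0$ and $\rho>0$, dominance follows. If $\rho=0$, then $\varepsilon=0$, so $d=0$ and $e$ is standard normal. The event $\{T_M<s\}$ then has positive probability, so the inequality in (A.3) is strict. ∎

### A.2. Proof of Theorem 1(ii) and (iii)

We use a large-signal expansion, in the spirit of the approximations of Ullah et al. (1983). Fix $0<x_2<\dots<x_M$ and unit vectors $\bar u_m$ in the range of $D_m$. Put $\theta=\sum_m\sqrt{k_m/x_m}\,\bar u_m$, and let $\mu=t\theta$ with $t\to\infty$.

The map $g_0(y)=\sum_mk_mz_m/S_m$ is smooth near $\theta$. Its value and Jacobian there are
$$
g_0(\theta)=\sum_m\sqrt{k_mx_m}\,\bar u_m,\qquad G=\sum_mx_m(D_m-2\bar u_m\bar u_m^\top).
$$
For a small $c_\theta>0$, the condition $\|e\|\le c_\theta t$ makes the ratios $S_m/k_m$ strictly decreasing and larger than $s$. In that case $g=(s/t)\,g_0(\theta+e/t)$. For every $e$ we have $\|g\|\le\sqrt{ps}\le\sqrt p\,\|e\|$. Treating $\|e\|\le c_\theta t$ and $\|e\|>c_\theta t$ separately gives
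$$
t\|g\|\le C_\theta\|e\|^2,\qquad t^2\|g-sg_0(\theta)/t\|\le C_\theta\|e\|^3,
$$
with $C_\theta$ independent of $t$ and $e$. For fixed $e$, $tg\to sg_0(\theta)$ and $t^2\{g-sg_0(\theta)/t\}\to sGe$. Since $E\|e\|^4<\infty$, dominated convergence gives
$$
\Delta=\frac2t\gamma^\top g_0(\theta)+\frac1{t^2}\Big\{2E(s\,e^\top Ge)-(Es^2)\sum_mk_mx_m\Big\}+o(t^{-2}).\tag{A.17}
$$
This expansion does not use $\varepsilon\le1$.

If $\gamma\ne0$, choose $\bar u_m=-D_m\gamma/\|D_m\gamma\|$ whenever $D_m\gamma\ne0$. The leading term of (A.17) is then negative, which proves (ii).

For (iii) we may now assume $\gamma=0$. Choose $\bar u_m$ with $\bar u_m^\top\Omega\bar u_m=\lambda_m$. We have $AG=0$ and $|G_{[i]}|\le\sum_mx_mD_{m[i]}$, and the nuclear norm of $G$ is $\sum_mk_mx_m$. Hence
$$
|\operatorname{tr}(A\Omega G\Omega)|\le\alpha\omega\sum_mk_mx_m .
$$
Also $\operatorname{tr}(A\Omega A\Omega)=\operatorname{tr}A^2+O(\alpha)$ and $A_{[i]}|\chi_i|\lesssim\min(\kappa\eta,d)\lesssim\varepsilon$. By (A.1),
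$$
E(s\,e^\top Ge)=\sum_mx_m(\tau_m-2\lambda_m)+O(\varepsilon)\sum_mk_mx_m,\qquad Es^2=1+2\operatorname{tr}A^2+O(\varepsilon).
$$
After enlarging $C$ if necessary, the expression in braces in (A.17) is at most
$$
\sum_mx_m\{2\tau_m-4\lambda_m-(1+2\operatorname{tr}A^2-C\varepsilon)k_m\}.
$$
Let $l$ attain the minimum defining $\rho$. Under the hypothesis of (iii), this linear function is negative at $x_m=1\{m\ge l\}$. It remains negative at a nearby positive, strictly increasing sequence. For that sequence, $\Delta<0$ when $t$ is large. ∎

### A.3. Proofs of the corollaries

*Corollary 1.* For $\Gamma=I$ and any $A$ allowed in Section 2,
$$
\rho\ge1-2a-4/k,\qquad\gamma=(E\xi_1^3)\,D(A_{11},\dots,A_{nn})^\top,\qquad\|\gamma\|^2\le a(E\xi_1^3)^2 .
$$
Part (a) follows from Theorem 1(i) and (ii).

For (b), take $c_0=\min\{1/20,(10C)^{-2}\}$. If $k\ge5$ and $\kappa\eta\le c_0$, then
$$
\rho\ge1-2a-4/k\ge1/10\ge C\varepsilon .\tag{A.18}
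$$
This gives (3.2). The lower bound on $\Delta$ follows from (3.1) and the arithmetic–geometric mean inequality. The last assertion follows from $\kappa\ge1$ and $\eta\le1/\min(k,n-p)$. ∎

*Corollary 2.* The linear system in (3.3) is the fixed point equation
$$
\zeta_i=\frac{1/n-\sum_{j\ne i}H_{ij}^2\zeta_j}{(1-h_i)^2}.
$$
Since $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)\le1/4$, the right side maps $[0,4/n]^n$ into itself. It is a contraction of $\mathbb R^n$ in the maximum norm, with constant $\max_ih_i/(1-h_i)<1$. So the solution is unique and lies in $[0,4/n]^n$.

The matrix $A=(I-H)\operatorname{diag}(\zeta)(I-H)$ is positive semidefinite, with $AX=0$, $A_{ii}=1/n$ and $a\le4/n$. Because $D$ annihilates constant vectors, $\gamma=0$. Because $\max_i(D_m)_{ii}/k_m\ge1/n$, the hypothesis gives $\kappa\eta\le c_0$. Now apply (A.18) and Theorem 1(i). ∎

*Corollary 3.* In (a), $\gamma=0$, and $\operatorname{tr}(A\Omega)=1$ places all eigenvalues of $\Omega$ in $[1/\omega,\omega]$. Hence
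$$
\rho\ge\frac2\omega-1-\frac{4\omega}k-\frac2{n-p},\qquad\varepsilon^2\le\frac{\kappa\omega}{\min(k,n-p)} .
$$
Theorem 1(i) applies when $C_\omega$ is large.

In (b), take normal innovations and $\Omega=I-(1-1/\omega)D$. Then $\rho<2/\omega-1<0$ and $\varepsilon\le d\le(n-p)^{-1/2}$. Theorem 1(iii) applies when $n-p$ is large. ∎

### A.4. Proof of Proposition 1

Let $k_1=1$. Let the columns of $X$ be the indicators of $k+1$ disjoint sets of $j$ observations each, and let the remaining rows be zero. Let each error equal $\pm\sqrt\kappa$ with probability $1/(2\kappa)$ each, and zero otherwise. Its variance is one and its kurtosis is $\kappa$.

(a) For $n-p\ge kj$ we have $\eta=1/(kj)$. Take $\kappa=5kj$ and $\|D\mu\|^2=k$. By the union bound, $P(De\ne0)\le1/5$. For every $e$,
$$
2e^\top g-\|g\|^2=2z_2^\top g-2(D\mu)^\top g-\|g\|^2\le2ks+k .
$$
On $\{De=0\}$, the left side equals $-k\min(1,s)^2$. As $n\to\infty$, (A.1) gives $s\to1$ in $L^2$. Hence $\limsup\Delta\le3k/5-4k/5<0$.

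(b) Take $j=1$, so that $s$ is independent of $De$. Then $\gamma=0$ and $Es^2=1+(\kappa-1)/(n-p)=2$. The expression in braces in (A.17) equals $x_2\{2(k-2)-2k\}<0$. ∎
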